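\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Finite-State Relative Dimension and the Affine Symmetries of Normality over a Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wall's theorem and the finite-state van Lambalgen theorem (Nandakumar, Pulari and S (2023)) show that certain simple linear operations on digits preserve normality. We ask which others do, among all continuous measure-preserving affine maps $T$ of sequences over a finite field. We call $T$ \emph{finite-state} if, after a controlled permutation of long blocks that omits few of them, $TX$ has arbitrarily small finite-state strong dimension relative to $X$, for every $X$.

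We prove that a bijection $T$ satisfies ``$X$ is normal if and only if $TX$ is normal'' exactly when $T$ and $T^{-1}$ are finite-state. This classifies the affine splittings of a sequence for which van Lambalgen's theorem holds. For an arbitrary $T$, we prove that normality of $X$ relative to some countable family of oracles guarantees normality of $TX$ if and only if $T$ is finite-state relative to some such family. A third equivalent condition is that the matrix of $T$ is nearly block diagonal in rank.

For on-line maps, and for maps in which each digit affects boundedly many outputs, preserving normality in one direction is equivalent to being finite-state, with no oracles. Whether this holds for every $T$ is left open.
\end{abstract}

\section{Introduction}

Finite-state dimension \cite{DLLM} is the rate at which a sequence appears to carry information when the observer is a finite automaton. It equals 1 exactly for the Borel normal sequences \cite{SS,BHV}. Nandakumar, Pulari and S \cite{NPS} relativized it by letting the automaton see a sliding window of an oracle sequence. They proved that $X$ is normal if and only if its subsequences along the arithmetic progressions of a given difference are normal relative to one another. This strengthens Wall's theorem \cite{Wall} and gives it a converse. For difference two it is a finite-state van Lambalgen theorem.

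These results concern one linear change of coordinates, which sorts the digits into residue classes. For Martin-L\"of randomness the choice of coordinates is immaterial, since every computable measure-preserving homeomorphism preserves randomness. For normality it matters, and one wants to know which changes of coordinates are allowed.

We study this question for all continuous measure-preserving affine maps $T$ of sequences over a finite field. An output digit may be any finite linear combination of input digits, plus a constant. Nothing is assumed about the number or location of these digits, or about computability. The answer is expressed by relative dimension. We call $T$ \emph{finite-state} if most long blocks of $TX$ can be moved, independently of $X$ and by at most a constant factor to the right, to places where a finite-state gambler with oracle $X$ predicts them almost perfectly (Definition~\ref{def:fs}). Our main results are the following.

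\begin{itemize}
\item A bijection $T$ maps the set of normal sequences onto itself if and only if $T$ and $T^{-1}$ are finite-state (Theorem~\ref{thm:sym}). This determines all affine splittings that obey the strong Wall theorem or van Lambalgen's theorem (Corollary~\ref{cor:vl}).
\item An arbitrary $T$ preserves normality given some countable family of oracles if and only if it is finite-state relative to some such family. These are exactly the maps whose matrices are \emph{local}, that is, block diagonal up to small rank and a permutation of long runs of rows (Theorem~\ref{thm:rel}). In particular every $T$ that preserves normality is local.
\item If $T$ is on-line or has bounded influence, it preserves normality if and only if it is finite-state (Theorem~\ref{thm:oneway}). A triangular $T$ preserves normality if and only if $\Dim_{FS}^X(TX)=0$ for all $X$, and it then preserves the finite-state dimension of every sequence (Theorem~\ref{thm:tri}).
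\end{itemize}

We do not know whether the oracles can be removed for every map that preserves normality in one direction only. Section~\ref{sec:open} describes the case that remains.

The closest earlier results fix the form of the operation in advance. Weiss \cite{Weiss} and Kamae \cite{Kamae} proved that selection along a set of positive lower density preserves normality exactly when the set is deterministic. Rauzy \cite{Rauzy} proved that adding a real number preserves normality exactly when that number is deterministic. These theorems have been extended to amenable semigroups \cite{BDV} and to certain compact groups \cite{BD}. Carton and Orduna \cite{CO} decide preservation for a class of finite transducers, and Manai \cite{Manai} studies it for smooth real functions. For selections, sums and transducers, the local nature of the operation is given. Here it has to be deduced from preservation alone.

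We deduce it by a greedy argument. We force output digits to be zero, one at a time, as long as every window of the input stays exactly uniform. If $T$ preserves normality, this process must stop early. Running it twice on disjoint sets of digits reveals the block structure of the matrix. To remove the oracles, we combine Kamae's idea of correlating a normal sequence with a sequence of positive entropy with a power series expansion in the strength of the correlation.

\section{Preliminaries}

Throughout, $\Sigma$ is a finite field with $q$ elements, $\chi$ is a nontrivial additive character of $\Sigma$, and logarithms have base $q$. We write $[N]=\{0,\dots,N-1\}$ and $X[:N]$ for the prefix of $X$ of length $N$. A \emph{random} sequence has independent uniform digits. Given lengths $\ell$ and $W$, the \emph{blocks} are the intervals $Q_j=[j\ell,(j+1)\ell)$ and the \emph{windows} are the intervals $I_t=[tW,(t+1)W)$.

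Let $V$ be the space of finitely supported sequences over $\Sigma$, with standard basis $e_0,e_1,\dots$. Let $V(B)$ consist of the vectors supported in $B$. For $u\in V$ we put $\ip uX=\sum_n u[n]X[n]$, and $u^{(p)}$ denotes $u$ shifted $p$ places to the right.

\subsection{Relative dimension}

Let $H_\ell(X[:N]\mid Y[:N])$ be $1/\ell$ times the empirical conditional entropy of a block of $X$ given the same block of $Y$. By \cite[Theorems 1 and 2]{NPS}, the dimensions defined by gamblers with oracle $Y$ are
\[
\dim_{FS}^Y(X)=\lim_{\ell\to\infty}\liminf_{N\to\infty}H_\ell(X[:N]\mid Y[:N]),\qquad
\Dim_{FS}^Y(X)=\lim_{\ell\to\infty}\limsup_{N\to\infty}H_\ell(X[:N]\mid Y[:N]),
\]
and both limits over $\ell$ are infima. Finitely many oracles are combined into their product sequence. If $\Z$ is a countable family of sequences, each over some finite alphabet, then $\dim_{FS}^{\Z}(X)$ is the infimum over its finite subfamilies. We call $X$ \emph{normal relative to $\Z$} if this number is 1. The empty family gives ordinary normality.

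Given tuples of words whose lengths tend to infinity, we can pass to a subsequence along which all sliding block frequencies converge. The resulting stationary process is a \emph{limit process}, and $h$ denotes its entropy rate. We use the chain rule for $h$ and three standard facts.
\begin{itemize}
\item[(E1)] Over the limit processes of the prefixes of $(X,Y)$, the maximum of $h(X\mid Y)$ is $\Dim_{FS}^Y(X)$ and the infimum is $\dim_{FS}^Y(X)$. Indeed, the formulas above also hold with sliding blocks \cite{Shen}. The sliding entropies are continuous on the compact set of limit processes and decrease along $\ell=2^i$, so the maximum and the limit can be exchanged.
\item[(E2)] If the words are cut into a fixed number of pieces, each with a limit process, then $h$ is the weighted average of the entropy rates of the pieces.
\item[(E3)] Suppose that $Y$ records the position modulo $W$, and that the word read from $Y$ on $I_t$ confines the word read from $X$ on $I_t$ to at most $q^{d_t}$ possibilities. Then $h(X\mid Y)\le\limsup_M M^{-1}\sum_{tW<M}d_t$.
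\end{itemize}

A \emph{test} for $\Z$ is a function $\varphi(X,p)=\chi(\ip{\psi^{(p)}}X)\,z(p)$. Here $0\ne\psi\in V$, and $z(p)$ indicates whether a fixed word occurs at position $p$ in the product of a fixed finite subfamily of $\Z$. The test has \emph{length} at most $w$ if $\psi\in V([w])$. The equality $h(X\mid Z)=1$ says that $X$ is uniform and independent of $Z$. Hence $X$ is normal relative to $\Z$ if and only if $M^{-1}\sum_{p<M}\varphi(X,p)\to0$ for each of the countably many tests.

If the digits $X[p]$, $p\ge m$, are independent, the bounded differences inequality gives
\begin{equation}\label{eq:conc}
\Pr\Big[\Big|\sum_{m\le p<M}\big(\varphi(X,p)-\E\varphi(X,p)\big)\Big|>\theta M\Big]\le Ce^{-cM},
\end{equation}
where $C,c>0$ depend only on $\theta$ and the length of the test. In particular, a random sequence is almost surely normal relative to $\Z$.

\subsection{Affine maps}

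In this paper an \emph{affine map} is a map $T:\Sigma^\infty\to\Sigma^\infty$ of the form
\[
TX[n]=\sum_k a_{n,k}X[k]+c_n,
\]
where the rows of the matrix $(a_{n,k})$ are finitely supported and linearly independent. These are precisely the continuous affine maps that preserve the uniform measure. The transpose $T^*:V\to V$ sends $e_n$ to the $n$th row. It is injective, and
\[
\ip u{TX}=\ip{T^*u}X+\ip u{T0}.
\]
If $T$ is a bijection, then $T^{-1}$ is an affine map with transpose $(T^*)^{-1}$. We say that $T$ \emph{preserves normality} if $TX$ is normal for every normal $X$.

\section{Finite-State Affine Maps}

An \emph{$\ell$-shuffle} $\Pi$ is given by a partial injection $\pi:\N\to\N$. The sequence $\Pi Y$ carries block $j$ of $Y$ in block $\pi(j)$, and is zero in the blocks that are not filled in this way. The shuffle is \emph{$(\eps,K)$-bounded} if $\pi(j)\le Kj$ on the domain of $\pi$ and the complement of the domain has upper density at most $\eps$.

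\begin{definition}\label{def:fs}
An affine map $T$ is \emph{finite-state relative to $\Z$} if for every $\eps>0$ there is an integer $K$ with the following property. For every $\delta>0$ there are $\ell\ge1/\delta$, an $(\eps,K)$-bounded $\ell$-shuffle $\Pi$, and a product $Z$ of finitely many members of $\Z$, such that
\[
\Dim_{FS}^{X,Z}(\Pi TX)\le\delta\qquad\text{for every }X\in\Sigma^\infty.
\]
If this holds for the empty family, we call $T$ \emph{finite-state}.
\end{definition}

Selection along an arithmetic progression of difference $d$ is finite-state, with $\pi(j)=dj$. Exchanging the two halves of every interval $[2^i,2^{i+1})$ is also finite-state. In this second example $\Dim_{FS}^X(TX)=1$ for random $X$, so the shuffle cannot be left out of the definition.

Definition~\ref{def:fs} only bounds entropy from above. Linearity turns it into a lower bound, through the self-correction identity $X=(X+R)-R$ of Blum, Luby and Rubinfeld \cite{BLR}.

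\begin{lemma}\label{lem:entropy}
Let $P=\Pi T$ satisfy $\Dim_{FS}^{X,Z}(PX)\le\delta$ for every $X$. Let $M_i\to\infty$, and let $S_i\subseteq[M_i]$ consist of positions filled by $\Pi$. Write $P_SX$ for $PX[:M_i]$ with the digits outside $S_i$ replaced by zeros, and $S$ for the indicator word of $S_i$. Then for every $X$, in every limit process,
\[
h(P_SX\mid Z,S)\ge s-3\delta-\big(1-h(X\mid Z,S)\big),\qquad s=\lim|S_i|/M_i.
\]
\end{lemma}

\begin{proof}
Let $R$ be random. The digits of $P(X+R)$ on $S_i$ are independent and uniform, because $T$ preserves measure. By concentration and the Borel--Cantelli lemma, we can fix $R$ and a subsequence with two properties. In the limit, $R$ is uniform and independent of $(X,Z,S)$. Also, given $(Z,S)$, the process $Y=P_S(X+R)$ is uniform on $S$.

Let $h'$ and $I'$ be entropy and mutual information rates conditioned on $(Z,S)$, so that $h'(Y)=s$. We apply the hypothesis to the inputs $0$, $R$ and $X+R$. Since $Y=P_SX+P_SR-P_S0$, we have $h'(Y\mid R)\le h'(P_SX)+2\delta$. Moreover,
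\[
s-h'(Y\mid R)=I'(Y;R)\le I'(X+R;R)+h'(Y\mid X+R)\le 1-h'(X)+\delta.
\]
Combining the two inequalities proves the lemma.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $T$ be finite-state relative to $\Z$, and let $\eps,K$ be as in Definition~\ref{def:fs}. For every $X$,
\[
1-\dim_{FS}(TX)\le\eps+K\big(1-\dim_{FS}^{\Z}(X)\big).
\]
In particular, $TX$ is normal whenever $X$ is normal relative to $\Z$.
\end{lemma}

\begin{proof}
Fix $\delta,\ell,\Pi,Z$, and put $\Delta=1-\dim_{FS}^{\Z}(X)$. Take multiples $N_i$ of $\ell$ along which $H_\ell(TX[:N_i])$ tends to its limit inferior. Let $S_i\subseteq[KN_i]$ be the set of positions to which $\Pi$ moves the blocks of $TX[:N_i]$. Along a subsequence, the proportion of these blocks that $\Pi$ retains tends to some $\rho\ge1-\eps$, and their empirical entropy per digit tends to some $H$.

Apply Lemma~\ref{lem:entropy} with $M_i=KN_i$, so that $s=\rho/K$. The word $S$ is constant on blocks, so $h(S)\le1/\ell\le\delta$ and $h(X\mid Z,S)\ge1-\Delta-\delta$. Coding each retained block separately gives $h(P_SX\mid S)\le sH$. Therefore $\rho H\ge\rho-K(\Delta+4\delta)$. By concavity of entropy,
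\[
\liminf_N H_\ell(TX[:N])\ge\rho H\ge1-\eps-K\Delta-4K\delta.
\]
Now let $\delta\to0$, which forces $\ell\to\infty$.
\end{proof}

\section{Locality and Relative Normality}

Given $N$ and $W$, put
\[
E_t=\{u\in V([N]):T^*u\in V(I_t)\}.
\]
These are the combinations of the first $N$ output digits that can be read from the window $I_t$. Their sum is direct, so $\sum_t\dim E_t\le N$. For $B\subseteq[N]$, the \emph{defect}
\[
\df_t(B)=|B|-\dim(E_t\cap V(B))
\]
is the rank of the submatrix with rows in $B$ and columns outside $I_t$. It is monotone in $B$, and one more row raises it by at most one.

\begin{definition}\label{def:local}
The map $T$ is \emph{local} if for every $\eta>0$ there are $K$ and $W_0$ such that, for each $W\ge W_0$ and all sufficiently large $N$, there are disjoint sets $B_t\subseteq[N]$, $t<KN/W$, satisfying the following.
\begin{enumerate}
\item They cover all but at most $\eta N$ points of $[N]$.
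\item $\sum_t\df_t(B_t)\le\eta N$.
\item Each is a union of intervals, with at most $\eta N$ intervals in total.
\end{enumerate}
\end{definition}

The first two conditions give $\sum_t\dim(E_t\cap V(B_t))\ge(1-2\eta)N$. They also show that a change of rank at most $2\eta N$ leaves at most $W$ nonzero entries in each of the first $N$ rows. Locality is thus a strong failure of matrix rigidity in the sense of Valiant \cite{Valiant}. The first and third conditions show that, for any $\ell$, all but $3\eta N$ of the blocks in $[N]$ lie inside a single $B_t$.

\subsection{Reduction to finitely many tests}

Enumerate the tests for $\Z$ as $\varphi_1,\varphi_2,\dots$, and let $\mathcal N$ be the set of sequences normal relative to $\Z$.

\begin{lemma}\label{lem:baire}
Let $G_N$ be continuous functions on $\Sigma^\infty$ that tend to zero at every point of $\mathcal N$, and let $\gamma>0$. There are $k$, $N_0$ and arbitrarily long words $x$ with the following property. If $X\in\mathcal N$ extends $x$ and
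\begin{equation}\label{eq:good}
\Big|\sum_{|x|\le p<M}\varphi_i(X,p)\Big|\le M/k\qquad\text{for all }i\le k\text{ and }M\ge|x|,
\end{equation}
then $|G_N(X)|\le\gamma$ for all $N\ge N_0$.
\end{lemma}

\begin{proof}
Put $A_{i,M}(X)=M^{-1}\sum_{p<M}\varphi_i(X,p)$. Add
\[
\sum_{i\ge1}2^{-i}\sup_M|A_{i,M}(X)-A_{i,M}(X')|
\]
to the usual metric on $\Sigma^\infty$. This makes $\mathcal N$ complete, since a uniform limit of null sequences is a null sequence. The closed sets $\{X:|G_N(X)|\le\gamma\text{ for all }N\ge N_0\}$ cover $\mathcal N$. By Baire's theorem, one of them contains a ball about some $X_0\in\mathcal N$.

Choose $k$ so that $1/k$ and $2^{-k}$ are small compared with the radius, and let $w$ bound the lengths of the first $k$ tests. Take $x=X_0[:m]$, and suppose that $X$ extends $x$ and satisfies \eqref{eq:good}. For $i\le k$, the averages $A_{i,M}(X)$ and $A_{i,M}(X_0)$ agree when $M\le m-w$. For larger $M$ both have modulus at most $1/k+o(1)$, uniformly as $m\to\infty$. So $X$ lies in the ball once $m$ is large.
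\end{proof}

\subsection{Deriving locality from preservation}

Given a basis $b_0,\dots,b_{N-1}$ of a vector space and a family of subspaces, call $S\subseteq[N]$ \emph{free} if $\spn(b_n:n\in S)$ meets each subspace only in zero. We use two bases of $V([N])$. One is $b_n=e_n$, and the other is $b_n=e_n-e_{n-1}$, with $e_{-1}=0$.

\begin{lemma}\label{lem:free}
Suppose that $TX$ is normal for every $X$ normal relative to $\Z$. For every $\eta\in(0,1)$ there are $m,K,W_0$ such that the following holds for each $W\ge W_0$ and all sufficiently large $N$. Let $J$ range over the interval $[\lfloor\eta N\rfloor]$ and the windows $I_t$ with $t<KN/W$, and put
\[
F_J=\{u\in V([N]):T^*u\in V([m]\cup J)\}.
\]
For either of the two bases, every set that is free for the spaces $F_J$ has size at most $\eta N$.
\end{lemma}

\begin{proof}
Let $G_N(X)$ be the sum, over the two bases, of $|N^{-1}\sum_{n<N}\chi(\ip{b_n}{TX})|$. It tends to zero on $\mathcal N$. Apply Lemma~\ref{lem:baire} with $\gamma=\eta/5$, and let $w$ bound the lengths of the first $k$ tests. We choose $x$, of length $m$, then $K$, and then $W_0$ below.

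Let $S$ be free. Choose $X$ uniformly among the sequences that extend $x$ and satisfy $\ip{b_n}{TX}=0$ for all $n\in S$. By freeness, the vectors $T^*b_n$, $n\in S$, and $e_p$, $p\in[m]\cup J$, are linearly independent for each $J$. Thus the conditions define a clopen set of relative measure $q^{-|S|}$ among the extensions of $x$, and $X$ is exactly uniform on each $J\setminus[m]$. Almost surely $X\in\mathcal N$.

For $n\notin S$, the mean of $\chi(\ip{b_n}{TX})$ is zero unless $T^*b_n$ lies in $V([m])+\spn(T^*b_j:j\in S)$. By dimension, there are at most $m$ such $n<N$. Therefore, for large $N$,
\[
\frac{|S|-m}{N}\le\Big|\E\frac1N\sum_{n<N}\chi(\ip{b_n}{TX})\Big|\le\gamma+\Pr[\eqref{eq:good}\text{ fails}].
\]
It suffices to bound the last probability by $3\gamma$. Put $M_1=\lfloor\eta N\rfloor-w$, and consider three ranges of $M$.

For $M\le M_1$, the tests see only uniform digits. By \eqref{eq:conc}, the probability that some sum in \eqref{eq:good} exceeds $M/(2k)$ is at most $k\sum_{M\ge m}Ce^{-cM}$. This is at most $\gamma$ if $m$ is large.

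For $M>KN$, compare $X$ with a random extension of $x$. The probability of failure is at most $q^Nk\sum_{M>KN}Ce^{-cM}$, which tends to zero if $K$ is large.

For $M_1<M\le KN$, we have
\[
\Big|\sum_{M_1\le p<M}\varphi_i(X,p)\Big|\le2W+\sum_{I_t\subseteq[M_1,KN)}\Big|\sum_{p\in I_t}\varphi_i(X,p)\Big|.
\]
Since $X$ is uniform on $I_t$, each term of the outer sum has expectation at most $w+\sqrt{2wW}$. The right side does not depend on $M$, and has expectation $O(KN/\sqrt W+W)$. For large $W_0$ and $N$, Markov's inequality shows that it is at most $M_1/(2k)$ for all $i\le k$, except with probability $\gamma$. Together with the estimate for the first range, this gives \eqref{eq:good} in the middle range.
\end{proof}

The next lemma converts the absence of large free sets into block structure.

\begin{lemma}\label{lem:exchange}
Let $F_J$ be subspaces of a space with basis $b_0,\dots,b_{N-1}$. Suppose that $\sum_J\dim F_J\le N+D$ and that every free set has size at most $a$. Then there are disjoint sets $B_J\subseteq[N]$ with
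\[
\sum_J\dim\big(F_J\cap\spn(b_n:n\in B_J)\big)\ge N-3a-D.
\]
\end{lemma}

\begin{proof}
Let $S$ be a maximal free set. For each $n\notin S$, some $F_{J(n)}$ contains a vector $v_n\in b_n+\spn(b_j:j\in S)$. Put $B_J=\{n\notin S:J(n)=J\}$ and $A_J=\spn(v_n:n\in B_J)$. Then $A_J\subseteq F_J$ has all its coordinates in $B_J\cup S$, and $\sum_J\dim A_J\ge N-a$.

Now let $S'$ be maximal among the free sets disjoint from $S$. Repeat the construction for the indices $n\notin S\cup S'$, using $S'$ in place of $S$. This gives subspaces $A'_J\subseteq F_J$ with no coordinates in $S$, and $\sum_J\dim A'_J\ge N-2a$. Hence $A_J\cap A'_J$ has all its coordinates in $B_J$, and
\[
\sum_J\dim(A_J\cap A'_J)\ge(N-a)+(N-2a)-(N+D).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
If $TX$ is normal for every $X$ normal relative to $\Z$, then $T$ is local.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:free}, increasing $W_0$ so that $m(KN/W+1)\le\eta N$ for large $N$. The space $F_J$ for the long initial interval has dimension at most $\eta N$, and $E_t$ has codimension at most $m$ in $F_{I_t}$. So Lemma~\ref{lem:exchange} applies with $a=\eta N$ and $D=2\eta N$. Dropping the long interval and replacing $F_{I_t}$ by $E_t$ costs at most another $2\eta N$ dimensions. The two bases therefore give two families of disjoint sets, $B_t$ and $B'_t$, such that
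\[
\sum_t\dim(E_t\cap V(B_t))\ge(1-7\eta)N,\qquad\sum_t\dim(E_t\cap L_t)\ge(1-7\eta)N,
\]
where $L_t=\spn(e_n-e_{n-1}:n\in B'_t)$. Since $\sum_t\dim E_t\le N$, we get $\sum_t\dim(V(B_t)\cap L_t)\ge(1-14\eta)N$. Remove the index 0 from $B'_t$ if it occurs. The bound remains true with $15\eta$ for large $N$.

Split $B'_t$ into maximal runs $\{a+1,\dots,b\}$. The differences indexed by a run span the vectors on $[a,b]$ with coordinate sum zero. For fixed $t$, these intervals $[a,b]$ are disjoint. Call a run \emph{active} if $B_t$ meets $[a,b]$. Then
\[
\sum_t\ \sum_{\text{active runs of }B'_t}\big(|B_t\cap[a,b]|-1\big)\ge(1-15\eta)N.
\]
The sets $B_t\cap[a,b]$ are pairwise disjoint, so there are at most $15\eta N$ active runs.

Let $C_t$ be the union of the active runs of $B'_t$. The sets $C_t$ are disjoint, and the last display gives $\sum_t|B_t\cap C_t|\ge(1-15\eta)N$. Consequently
\[
\sum_t\df_t(C_t)\le\sum_t\df_t(B_t)+\sum_t|C_t\setminus B_t|\le22\eta N.
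\]
The sets $C_t$ satisfy Definition~\ref{def:local} with $22\eta$ in place of $\eta$.
\end{proof}

\subsection{Constructing the shuffles}

Let $T$ be local and fix $\eps\in(0,1)$. Definition~\ref{def:local} gives an integer $K$ such that, for large $N$, the vectors $u\in V([N])$ with $T^*u\in V([KN])$ form a space of dimension at least $(1-\eps)N$. Call a window \emph{central for $N$} if it lies in $[\eps N,KN)$. The spaces $E_t$ of the windows beyond $KN$ are independent of the space just described. So, for \emph{every} $W$,
\begin{equation}\label{eq:central}
\sum_{t\text{ not central}}\dim E_t\le2\eps N+2W.
\end{equation}

Let $\ell$ be a power of two that divides $W$. A \emph{plan of accuracy $\eta$} specifies the following for every large power of two $N$. It gives disjoint unions of blocks $B_{N,t}\subseteq[N/2,N)$, indexed by the windows central for $N$, and subspaces $U_{N,t}\subseteq E_t\cap V(B_{N,t})$, such that
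\[
\sum_t|B_{N,t}|\ge N/2-3\eps N,\qquad\sum_t\big(|B_{N,t}|-\dim U_{N,t}\big)\le\eta N.
\]

A plan defines a shuffle. For each $t$, list the blocks of $\bigcup_NB_{N,t}$ in some order. Place them consecutively in $I_t$, and discard those that do not fit. Put $U_t=\bigoplus_NU_{N,t}$. For each $u\in U_t$ supported on the retained blocks, the identity $\ip u{TX}=\ip{T^*u}X+\ip u{T0}$ is an equation between the restrictions of $\Pi TX$ and $X$ to $I_t$. These equations, together with the zeros in the unfilled blocks, define an affine subspace $\Gamma_t\subseteq\Sigma^W\times\Sigma^W$. The \emph{oracle of the plan} is the sequence $Z[p]=(\Gamma_{\lfloor p/W\rfloor},\,p\bmod W)$, which has a finite alphabet.

\begin{lemma}\label{lem:plan}
For a plan of accuracy $\eta\le\eps^2/(2K)$, the shuffle is $(16\eps,2K)$-bounded, and $\Dim_{FS}^{X,Z}(\Pi TX)\le2\eta/\eps$ for every $X$.
\end{lemma}

\begin{proof}
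Put $d_t=\sum_N|B_{N,t}|-\dim U_t$. A window that starts before $M$ can be central only for $N\le M/\eps$. Summing over these powers of two gives
\[
\sum_{tW<M}d_t\le2\eta M/\eps.
\]
Given $\Gamma_t$ and the restriction of $X$ to $I_t$, there are at most $q^{d_t}$ possibilities for $\Pi TX$ on $I_t$. The dimension bound follows from (E1) and (E3).

Since $\dim U_t\le W$, the blocks discarded at window $t$ have total length at most $d_t$. The discarded blocks in $[N/2,N)$ thus have total length at most $2\eta KN/\eps\le\eps N$. Altogether at most $4\eps N$ positions of $[N/2,N)$ are omitted, so the omitted set has upper density at most $16\eps$. Finally, a block in $[N/2,N)$ is moved into $[KN]$, so $\pi(j)\le2Kj$.
\end{proof}

\begin{theorem}\label{thm:rel}
For an affine map $T$, the following are equivalent.
\begin{enumerate}
\item There is a countable family $\Z$ such that $TX$ is normal for every $X$ normal relative to $\Z$.
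\item $T$ is local.
\item $T$ is finite-state relative to some countable family.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:suff} gives $3\Rightarrow1$, and Lemma~\ref{lem:local} gives $1\Rightarrow2$.

Suppose that $T$ is local, and fix $\eps,K$ as above. Given $\delta$, choose a power of two $\ell\ge1/\delta$, and then $\eta$ so small that $(3\ell+1)\eta\le\eps/2$, $\eta\le\eps^2/(2K)$ and $2\eta/\eps\le\delta$. Take the sets $B_t$ of Definition~\ref{def:local}, with $W$ a multiple of $\ell$. For central $t$, let $B_{N,t}$ be the union of the blocks inside $B_t\cap[N/2,N)$, and put $U_{N,t}=E_t\cap V(B_{N,t})$.

The blocks that lie in no single $B_t$ have total length at most $3\eta\ell N$. By \eqref{eq:central}, the sets $B_t$ with $t$ not central have total size at most $2\eps N+2W+\eta N$. We therefore have a plan of accuracy $\eta$, and Lemma~\ref{lem:plan} applies. Collecting the oracles for all rational $\eps$ and $\delta$ proves $2\Rightarrow3$.
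\end{proof}

Locality alone does not imply preservation of normality. If $C$ is normal, the map $X\mapsto X-C$ is local and sends $C$ to zero.

\section{Removing the Oracles}

We now show that, under an additional condition, a map that preserves normality has plans whose oracles carry no entropy.

\subsection{Determinism of local relations}

The first lemma is a version of the necessity part of the Kamae--Weiss theorem \cite{Kamae}. We include a proof because the sequence is allowed to depend on $N$.

\begin{lemma}\label{lem:kamae}
Let $g_N:\N\to\chi(\Sigma)\cup\{0\}$ have at most $N$ nonzero values. Suppose that
\[
G_N(Y)=\frac1N\sum_pg_N(p)\chi(Y[p])\longrightarrow0
\]
for every normal $Y$. If $N_i\to\infty$ and $M_i/N_i$ is bounded away from zero and infinity, then every limit process of the words $g_{N_i}[:M_i]$ has entropy zero.
\end{lemma}

\begin{proof}
Suppose that a limit process has entropy $h>0$, and that $M_i/N_i\to\alpha$. For distributions on the finite set $\chi(\Sigma)\cup\{0\}$, compactness gives a constant $C_h$ such that entropy is at most $h/2+C_h\cdot\text{variance}$. Put $v=h/(2C_h)$. Apply Lemma~\ref{lem:baire}, without oracles, with $\gamma=\alpha v/20$. Let $w$ bound the lengths of the first $k$ tests.

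Cut $[M_i]$ into $s\ge16k/v$ pieces of equal length, up to rounding. Pass to a subsequence along which piece $r$ has a limit process $\mu_r$. Under $\mu_r$, put
\[
\xi_r=g(0)-\E[g(0)\mid g(-1),g(-2),\dots].
\]
By (E2), the entropies of the $\mu_r$ have average $h$. So the average of $\|\xi_r\|_2^2$ is at least $v$. Conditioning on a long finite past gives functions $a_r$ of finitely many coordinates, with $|a_r|\le2$ and $\|a_r-\xi_r\|_1\le\tau$, where $\tau=\min(v/4,1/(8kw))$.

For $p$ in a piece $r>4k$, let $a(p)$ be $a_r$ evaluated on $g_{N_i}$ at position $p$. Put $a(p)=0$ for all other $p$. Let $Y$ extend the word $x$ of Lemma~\ref{lem:baire}, and have its other digits independent with
\[
\Pr[Y[p]=b]=q^{-1}\big(1+\tfrac12\operatorname{Re}(a(p)\chi(b))\big).
\]
Then $Y$ is almost surely normal. For $\lambda\ne0$, the mean of $\chi(\lambda Y[p])$ is a real-linear function of $a(p)$, of modulus at most $|a(p)|/2$. For $\lambda=1$ it equals $\overline{a(p)}/4$ in odd characteristic. It equals $\overline{a(p)}/2$ in characteristic two, where $a(p)$ is real. Since $\|\xi_r\|_2\le1$, it follows that
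\[
\liminf_i\operatorname{Re}\E G_{N_i}(Y)\ge\frac\alpha4\Big(v-\frac{4k}s-\tau\Big)\ge\frac{\alpha v}8.
\]

The mean of a test is a product of at most $w$ of these real-linear functions, at distinct positions. With $\xi_r$ in place of $a_r$, such a product has integral zero, as its last factor is a martingale difference. Its average over a whole piece is therefore at most $w\tau+o(1)$ in modulus. An incomplete piece with $r>4k$ contributes at most $M/(4k)+O(1)$ to a sum up to $M$. Hence the means of the sums in \eqref{eq:good} have modulus at most $M/(2k)$ for large $i$.

By \eqref{eq:conc}, condition \eqref{eq:good} fails with probability at most $\gamma$ if $x$ is long enough. Since $|G_N|\le1$, Lemma~\ref{lem:baire} gives $|\E G_{N_i}(Y)|\le2\gamma=\alpha v/10$ for large $i$. This is a contradiction.
\end{proof}

Fix $\ell$ and $W$, and put
\[
U_{j,t}=\{u\in V(Q_j):T^*u\in V(I_t)\}.
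\]
The \emph{type} of block $j$ at window $t$ is the set of triples $(u,T^*u,\ip u{T0})$ with $u\in U_{j,t}$. In this set we translate $u$ to $[\ell]$ and $T^*u$ to $[W]$, so there are finitely many possible types. Since $T^*$ is injective, distinct blocks with $U_{j,t}\ne0$ have distinct types at $t$. For $p\in I_t$, let $\Theta_N[p]$ record $p\bmod W$ and the set of types at $t$ of the blocks $Q_j\subseteq[N]$ with $U_{j,t}\ne0$.

\begin{lemma}\label{lem:types}
Suppose that $T$ preserves normality. If $N_i\to\infty$ and $M_i/N_i$ is bounded away from zero and infinity, then every limit process of the words $\Theta_{N_i}[:M_i]$ has entropy zero.
\end{lemma}

\begin{proof}
Fix nonzero $u\in V([\ell])$ and $\psi\in V([W])$, and write $u_j=u^{(j\ell)}$. Put $g_N(p)=\chi(\ip{u_j}{T0})$ if $T^*u_j=\psi^{(p)}$ for some block $Q_j\subseteq[N]$, and $g_N(p)=0$ otherwise. We first verify the hypothesis of Lemma~\ref{lem:kamae}.

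Let $Y$ be normal and $\beta\in[0,1]$. Form $Y'$ by independently keeping each digit of $Y$ with probability $\beta$, and otherwise replacing it by a uniform digit. This multiplies the mean of each test by a power of $\beta$, so $Y'$ is almost surely normal by \eqref{eq:conc}.

Let $w$ be the last position in the support of $\psi$. Choose $X[:w]$ uniformly and independently of $Y'$, and define the remaining digits of $X$ by $\ip{\psi^{(p)}}X=Y'[p]$. Since $Y'$ is a sliding block function of $X$, every limit process has $h(X)\ge h(Y')=1$. Thus $X$, and hence $TX$, is almost surely normal. The aligned blocks of $TX$ are then equidistributed, so by bounded convergence
\[
f_N(\beta)=\frac1N\sum_{Q_j\subseteq[N]}\E\chi(\ip{u_j}{TX})\longrightarrow0.
\]

Every vector in $V$ can be written uniquely as $v=v_0+\sum_p\lambda_p\psi^{(p)}$ with $v_0\in V([w])$. The mean of $\chi(\ip vX)$ is zero if $v_0\ne0$, and otherwise equals
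\[
\beta^{|\{p:\lambda_p\ne0\}|}\,\chi\Big(\sum_p\lambda_pY[p]\Big).
\]
So $f_N$ is a polynomial with coefficients of modulus at most 1. Any coefficientwise limit of these polynomials is a power series vanishing on $[0,1)$. Hence each coefficient tends to zero. The coefficient of $\beta$ is
\[
\frac1N\sum_{\substack{Q_j\subseteq[N],\ p\in\N,\ \lambda\ne0\\T^*u_j=\lambda\psi^{(p)}}}\chi\big(\ip{u_j}{T0}+\lambda Y[p]\big).
\]
Add a constant $b$ to every digit of $Y$, multiply by $\chi(-b)$, and average over $b\in\Sigma$. Only the terms with $\lambda=1$ survive. This gives $N^{-1}\sum_pg_N(p)\chi(Y[p])\to0$, as required.

By Lemma~\ref{lem:kamae}, the finitely many words $g_N$ obtained from all pairs $(u,\psi)$ have zero joint entropy in the limit. Their values at $tW$ determine which triples $(u,\psi,c)$ with $u\ne0$ occur in a type at $t$. Here $c$ is recovered from the values $\chi(\lambda c)$ given by the pairs $(\lambda u,\lambda\psi)$.

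These values also determine how the triples are grouped into types. Two distinct triples $(u,\psi,c)$ and $(u',\psi',c')$ come from the same block if and only if $u\ne u'$ and $(u-u',\psi-\psi',c-c')$ occurs. Indeed, $T^*$ is injective, and the difference of nonzero vectors from two different blocks is not supported in one block. Thus $\Theta_N$ is a local function of the words $g_N$ and the position modulo $W$.
\end{proof}

\subsection{Short relations}

Call $u\in V$ \emph{$L$-short} if each of $u$ and $T^*u$ is supported in an interval of length $L$. We say that $T$ has \emph{short relations} if for every $\eta>0$ there is $L$ such that, for all large $N$, the $L$-short vectors in $V([N])$ span a space of dimension at least $(1-\eta)N$.

\begin{lemma}\label{lem:absolute}
If $T$ preserves normality and has short relations, then $T$ is finite-state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, $T$ is local. Fix $\eps,K$ as in \eqref{eq:central}, and let $0<\eta\le1/10$. We construct plans of accuracy $\eta$, with arbitrarily large $\ell$, whose oracles have entropy zero in every limit process. Since
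\[
h(\Pi TX\mid X)\le h(\Pi TX\mid X,Z)+h(Z),
\]
the result will follow from Lemma~\ref{lem:plan} and (E1).

Put $\lambda=\eps\eta/12$, and choose $L$ for the error $\lambda$ in the definition of short relations. Let $\ell\ge2L/\lambda$ be a power of two. Apply Definition~\ref{def:local} with error $\kappa=\lambda/(3\ell)$, obtaining a constant $K'$ and sets $B_t$. We take $W\ge8LK'/\lambda$ to be a sufficiently large multiple of $\ell$. Call the windows with $t<K'N/W$ \emph{early}.

For a large power of two $N$, choose at least $(1-\lambda)N$ independent $L$-short vectors $u\in V([N])$. At most $2L$ of them cross any one block boundary, so at most $\lambda N$ meet two blocks. Similarly, for at most $\lambda N$ of them does $T^*u$ meet two windows, one of which is early. At most $2\kappa N\le\lambda N$ have $T^*u$ outside all early windows, because these vectors are independent of the spaces $E_t$ of the early windows. Therefore
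\[
\sum_{Q_j\subseteq[N]}\ \sum_{t\text{ early}}\dim U_{j,t}\ge(1-4\lambda)N.
\]

Blocks lying in no single $B_t$ contribute at most $3\kappa\ell N=\lambda N$ to this sum. Next consider the pairs $(j,t)$ with $Q_j\subseteq B_s$ for some $s\ne t$. Their spaces $U_{j,t}$, together with all the spaces $E_t\cap V(B_t)$, are independent. So they contribute at most $2\kappa N\le\lambda N$. It follows that
\begin{equation}\label{eq:assign}
\sum_{Q_j\subseteq[N]}\max_t\dim U_{j,t}\ge(1-6\lambda)N.
\end{equation}

Assign block $j$ to window $t$ if $\dim U_{j,t}\ge(1-\eta)\ell$. There is at most one such $t$. By \eqref{eq:assign}, the unassigned blocks in $[N]$ have total length at most $6\lambda N/\eta=\eps N/2$. By \eqref{eq:central}, those assigned to windows that are not central have total length at most $(2\eps N+2W)/(1-\eta)$. For central $t$, let $B_{N,t}$ be the union of the blocks in $[N/2,N)$ assigned to $t$, and let $U_{N,t}$ be the sum of their spaces $U_{j,t}$. This is a plan of accuracy $\eta$.

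Fix a linear order on types, and list the blocks at each window in that order. Then $\Gamma_t$ is a function of the set of types of the listed blocks. For $\theta>0$, a window in $[\theta M,M)$ can be central only for the powers of two $N$ between $\theta M/K$ and $M/\eps$. Their number is bounded independently of $M$. On this range, $Z$ is therefore a local function of boundedly many words $\Theta_N$ and $\Theta_{N/2}$, together with the indicators of the intervals $[\eps N,KN)$. By Lemma~\ref{lem:types} and (E2), every limit process of $Z$ has entropy $O(\theta)$. As $\theta$ is arbitrary, its entropy is zero.
\end{proof}

Let $f(n)$ be the last position in the support of row $n$ of $T$. We call $T$ \emph{on-line} if $f$ is strictly increasing. Each output digit then involves a new input digit and arbitrarily many earlier ones. We say that $T$ has \emph{bounded influence} if the number of nonzero entries in a column is bounded.

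\begin{lemma}\label{lem:short}
A local map $T$ has short relations in each of the following cases.
\begin{enumerate}
\item $T$ has bounded influence.
\item $T$ is on-line.
\item $T$ is a bijection and $T^{-1}$ is local.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\eta,K,W$ and $B_t$ from Definition~\ref{def:local}, and put $A_t=E_t\cap V(B_t)$.

In case 1, suppose that each column has at most $w$ nonzero entries. A submatrix of rank $d$ has at most $wd$ nonzero rows, since $d$ of its columns span the others. Thus all but $w\df_t(B_t)$ of the rows in $B_t$ are supported in $I_t$. So all but $(w+1)\eta N$ of the vectors $e_n$, $n<N$, are $W$-short.

In case 2, the set $J_t=f^{-1}(I_t)$ is an interval of length at most $W$. If the support of $u$ ends at $n$, then the support of $T^*u$ ends at $f(n)$. Hence the support of every nonzero vector in $A_t$ ends in $B_t\cap J_t$. By elimination, $\dim A_t\le|B_t\cap J_t|$, that is, $|B_t\setminus J_t|\le\df_t(B_t)$. Therefore
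\begin{equation}\label{eq:online}
\sum_t\dim(E_t\cap V(J_t))\ge\sum_t\big(|B_t|-2\df_t(B_t)\big)\ge(1-3\eta)N.
\end{equation}
All vectors in these spaces are $W$-short.

In case 3, take $K$ to be an integer. Apply Definition~\ref{def:local} to $T^{-1}$, with $N'=2KN$ and error $\eta'=\eta/(8KW)$. This gives sets $B'_s\subseteq[N']$ of input positions, windows $I'_s$ of output positions of some length $W'$, and defects $d'_s$ with sum at most $\eta'N'$. All but $3\eta'N'$ of the windows $I_t$, $t<KN/W$, lie inside a single $B'_s$.

Fix $s$. The map that applies $(T^*)^{-1}$ to $V(B'_s)$ and then deletes the coordinates in $I'_s$ has rank $d'_s$. If $I_t\subseteq B'_s$, this map sends $T^*A_t$ into $V(B_t)$, and the image is nonzero unless $A_t\subseteq V(I'_s)$. The sets $B_t$ are disjoint, so at most $d'_s$ of these images are nonzero.

Thus, for all but $4\eta'N'$ values of $t$, every vector in $A_t$ is $\max(W,W')$-short. The exceptional spaces have total dimension at most $4\eta'N'W=\eta N$. The others have total dimension at least $(1-3\eta)N$.
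\end{proof}

Lemmas~\ref{lem:suff}, \ref{lem:local}, \ref{lem:absolute} and \ref{lem:short} together give the following theorem.

\begin{theorem}\label{thm:oneway}
An affine map that is on-line or has bounded influence preserves normality if and only if it is finite-state.
\end{theorem}

\section{The Affine Symmetries of Normality and van Lambalgen's Theorem}

For bijections that preserve normality in both directions, no assumption on the matrix is needed.

\begin{theorem}\label{thm:sym}
For a bijective affine map $T$, the following are equivalent.
\begin{enumerate}
\item For every $X$, the sequence $X$ is normal if and only if $TX$ is normal.
\item Both $T$ and $T^{-1}$ are finite-state.
\item For every $\eps>0$ there is $K$ such that, for every $X$,
\begin{align*}
1-\dim_{FS}(TX)&\le\eps+K(1-\dim_{FS}(X)),\\
1-\dim_{FS}(X)&\le\eps+K(1-\dim_{FS}(TX)).
\end{align*}
\end{enumerate}
\end{theorem}

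\begin{proof}
Assume 1. Both $T$ and $T^{-1}$ are local by Lemma~\ref{lem:local}. Both have short relations by Lemma~\ref{lem:short}, and so both are finite-state by Lemma~\ref{lem:absolute}. Lemma~\ref{lem:suff} gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.
\end{proof}

An \emph{affine splitting} into $d\ge2$ parts is a tuple of maps $T_0,\dots,T_{d-1}$ whose digitwise interleaving $TX=T_0X\oplus\dots\oplus T_{d-1}X$ is a bijective affine map. The splitting into arithmetic progressions is the case where $T$ is the identity.

\begin{corollary}\label{cor:vl}
An affine splitting satisfies
\[
X\text{ is normal}\iff\text{each }T_aX\text{ is normal relative to }\{T_bX:b\ne a\}
\]
for all $X$ if and only if $T$ and $T^{-1}$ are finite-state. For $d=2$, the same holds with the right side replaced by ``$T_0X$ is normal and $T_1X$ is normal relative to $T_0X$''.
\end{corollary}

\begin{proof}
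By \cite[Corollaries 1 and 2, Theorem 7]{NPS}, each of the two right sides is equivalent to the normality of $TX$. Apply Theorem~\ref{thm:sym}.
\end{proof}

\section{Relation to Dimension Preservation and Arithmetic}

Doty, Lutz and Nandakumar \cite{DLN} showed that rational arithmetic on real numbers, which preserves normality by Wall's work, also preserves finite-state dimension. For triangular affine maps the first property always implies the second. We call $T$ \emph{triangular} if it is on-line with $f(n)=n$. Such a map is a bijection.

\begin{theorem}\label{thm:tri}
For a triangular affine map $T$, the following are equivalent.
\begin{enumerate}
\item $T$ preserves normality.
\item $\Dim_{FS}^X(TX)=0$ for every $X$.
\item $\dim_{FS}(TX)=\dim_{FS}(X)$ and $\Dim_{FS}(TX)=\Dim_{FS}(X)$ for every $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and take $\ell=W$ in the definition of types. By triangularity, $U_{j,t}=0$ unless $j=t$. For $N$ a multiple of $W$, inequality \eqref{eq:online} gives $\sum_{t<N/W}\dim U_{t,t}\ge(1-3\eta)N$. The restrictions of $X$ and $\Theta_N$ to $I_t$ leave at most $q^{W-\dim U_{t,t}}$ possibilities for $TX$ on $I_t$. By (E3) and Lemma~\ref{lem:types}, every limit process has $h(TX\mid X)\le3\eta$. Since $\eta$ is arbitrary, 2 follows.

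Assume 2. In every limit process, $h(TX)\le h(X)+h(TX\mid X)=h(X)$. Lemma~\ref{lem:entropy}, with the identity shuffle, $\delta=0$ and $S_i=[M_i]$, gives the reverse inequality. Now 3 follows from (E1). Clearly 3 implies 1.
\end{proof}

Identify $X$ with the power series $\sum_nX[n]z^n$. The next statement is a function field counterpart of Wall's theorem on rational multiples, together with its converse. For irrational multiples of real numbers, compare \cite{DGW}.

\begin{corollary}
Let $\alpha\in\Sigma[[z]]$ have nonzero constant term. Multiplication by $\alpha$ preserves normality if and only if $\alpha$ is a rational function.
\end{corollary}

\begin{proof}
The map is triangular. If $\alpha$ is rational, $\alpha X$ satisfies a fixed linear recurrence driven by $X$, so condition 2 of Theorem~\ref{thm:tri} holds.

Conversely, Lemmas~\ref{lem:local} and~\ref{lem:short} give an $L$ and nonzero $L$-short vectors $u$ whose supports end at arbitrarily large positions $n$. Put $P(z)=\sum_{i<L}u[n-i]z^i$. For $j\le n$, the entry $(T^*u)[n-j]$ is the coefficient of $z^j$ in $P\alpha$, and it vanishes when $L\le j\le n$. One of the finitely many nonzero polynomials $P$ occurs for infinitely many $n$. For that $P$, the series $P\alpha$ is a polynomial.
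\end{proof}

As another example, the binomial transform $TX[n]=\sum_k\binom nkX[k]$ does not preserve normality. If $N$ is a power of the characteristic, Lucas's theorem shows that rows $[N,2N)$ and columns $[N]$ form an invertible matrix. So for every nonzero $u\in V([N,2N))$, the support of $T^*u$ meets $[N]$ and ends where that of $u$ does. Every $L$-short vector in $V([2N])$ therefore lies in $V([N+L])$, and $T$ does not have short relations.

\section{The Remaining Case}\label{sec:open}

Our results decide preservation of normality for maps that are not local, which never preserve it, and for maps with short relations. Some maps belong to neither class.

To see this, cut each interval $[4^k,4^{k+1})$ into three equal parts, and regard each part as a square array of side $2^k$. Enter the input by interleaving the binary digits of the row and column indices. For $\ell\le2^k$ a power of two, the windows of length $\ell^2$ are then the aligned $\ell\times\ell$ subsquares. Replace each entry by the sum of the entries at or above it in its column, and output the array row by row.

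Move the $\ell$ row segments of each subsquare to the corresponding input window. They are determined by that window and $\ell$ further digits, so the map is finite-state and preserves normality. However, a nonzero combination of a few consecutive outputs involves an entire column up to the top row. Outside a set of density zero, such combinations are not short.

We do not know whether every affine map that preserves normality is finite-state. A counterexample would have to be local and lack short relations. In particular it could not be on-line, have bounded influence, or have a local inverse.

\end{document}
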